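# Quasi-likelihood inference for the EGARCH(1,1) model when the limiting criterion is infinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian quasi-likelihood estimator in a continuously invertible EGARCH(1,1) model whose innovations have power tails of index $\nu$. The limiting criterion is then infinite outside a curve, and we show that this can accelerate the estimator. Let $\kappa<\nu$ be the Kesten index of the linearized filter. For every $\nu>1$, including infinite variance, three of the four parameters are estimated with error $O_{\mathbb P}((\log^\nu n/n)^{1/\kappa})$. For $2<\nu<4$, these parameters have the stable limit known from GARCH models if and only if $1/\kappa+2/\nu\le1$, which never holds for $\nu\le3$. Beyond this threshold, and for $\kappa>\nu/2$, the new rate is exact. The limit maximizes a stable linear form over a sublevel set of an independent max-stable field.

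*AMS subject classifications:* Primary 62F12; secondary 60G70, 60H25, 62M10.

*Keywords:* exponential GARCH, invertibility, heavy tails, stochastic recurrence equation, max-stable field.

## 1. Introduction

The volatility models of Engle (1982) and Bollerslev (1986) are usually fitted by Gaussian quasi-likelihood. So is the EGARCH(1,1) model of Nelson (1991),
$$X_t=\sigma_tZ_t,\qquad \log\sigma_{t+1}^2=\alpha_0+\beta_0\log\sigma_t^2+W_t,\qquad W_t=\gamma_0Z_t+\delta_0|Z_t|.\tag{1}$$
For $\theta=(\alpha,\beta,\gamma,\delta)$ one runs the stochastic recurrence equation (SRE)
$$\hat g_{t+1}(\theta)=\alpha+\beta\hat g_t(\theta)+(\gamma X_t+\delta|X_t|)e^{-\hat g_t(\theta)/2}.\tag{2}$$
The estimator $\hat\theta_n$ minimizes, over a compact set $\Theta$, the criterion
$$\hat S_n(\theta)=\frac1{2n}\sum_{t=1}^n\Big(\hat g_t(\theta)+X_t^2e^{-\hat g_t(\theta)}\Big).\tag{3}$$

Straumann and Mikosch (2006) proved consistency under uniform invertibility. Wintenberger and Cai (2011) introduced continuous invertibility and obtained asymptotic normality when $\mathbb EZ_0^4<\infty$ and $\mathbb EV_0^2<1$, where $V_t=\beta_0-W_t/2$. Their approach is developed in Wintenberger (2013) and Blasques et al. (2018). In their Remark 4, they observe that the limit $S(\theta)$ of (3) may be infinite for $\theta\ne\theta_0$, and that this does not hinder the minimization. We ask when $S$ is infinite, and whether this shows in the law of $\hat\theta_n$.

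Suppose that $Z_0$ has power tails of index $\nu$, as Student laws do. Split $\theta$ into a *scale* $\mu$ and a three-dimensional *shape* $\eta$:
$$\mu=\frac{\alpha}{1-\beta},\qquad \eta=\big(\beta,\ 2\log(\delta+\gamma)-\mu,\ 2\log(\delta-\gamma)-\mu\big).$$
Changing $\mu$ alone multiplies the stationary fitted volatilities by a constant. We show that $S(\theta)=\infty$ whenever $\eta\neq\eta_0$. The effect on the estimator is governed by the index $\kappa\in(0,\nu)$ and the rate $\epsilon_n$ defined by
$$\mathbb E|V_0|^\kappa=1,\qquad \epsilon_n=\big(n^{-1}\log^\nu n\big)^{1/\kappa}.\tag{4}$$

The mechanism is as follows. With a shape error of size $\epsilon$, the filter is wrong by an amount of order one during a fraction $\epsilon^\kappa$ of the time. We call such times bursts. If an innovation of size $\log n$ arrives during a burst, the next volatility can be underestimated by a power of $n$. Such coincidences appear when $n\epsilon^\kappa\log^{-\nu}n$ is of order one, and they act on the minimization as hard constraints. Our results can be summarized in a table.

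| Conditions | Error of $\hat\eta_n$ | Limit law |
|---|---|---|
| $\nu>1$ | at most of order $\epsilon_n$ | |
| $2<\nu<4$, $\ \nu/2<\kappa<\nu/(\nu-2)$ | of order $\epsilon_n$ | maximizer of a linear form on a random compact set |
| $2<\nu<4$, $\ \kappa\ge\nu/(\nu-2)$ | of order $n^{2/\nu-1}$ | stable |

For GARCH models with $2<\nu<4$, Hall and Yao (2003) and Mikosch and Straumann (2006) found a stable limit at the rate $n^{1-2/\nu}$, whose exponent vanishes as $\nu\downarrow2$. In the same range, the EGARCH shape is always estimated faster than $n^{1/3}$.

The closest earlier work is Arvanitis and Anyfantaki (2020), who derive stable limits for the stabilized EGARCH(1,1) estimator. The last line of the table is a result of that type, and we prove it only to show that the threshold is sharp. We have not compared the two sets of assumptions in detail. For the estimator considered here, however, the first line rules out a nondegenerate limit for the shape at the rate $n^{1-2/\nu}$ beyond the threshold.

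Several tools are borrowed. The recursion for the filtering error at $\theta_0$ appears in Sorokin (2011). The index $\kappa$ comes from Kesten (1973) and Goldie (1991). The change of measure describing the past of an extreme value is familiar from Basrak and Segers (2009).

Section 2 describes the bursts and the max-stable field that they generate. Section 3 contains the results on the estimator, and Section 4 applies them to Student innovations. Two lemmas on the linearized SRE are proved in the Appendix.

## 2. Continuously invertible EGARCH models with power tails

### 2.1. The model and the filtering error

Let $(X_t)$ be the stationary solution of (1), and let $\mathcal F_t=\sigma(Z_j,\,j\le t)$. Two assumptions hold throughout.

**(PT)** The $Z_t$ are iid with a bounded density, and $x^\nu\,\mathbb P(\pm Z_0>x)\to c_\pm\in(0,\infty)$ for some $\nu>1$. If $\nu>2$, then $\mathbb EZ_0^2=1$.

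**(CI)** The compact set $\Theta\subset\{0\le\beta<1,\ |\gamma|<\delta\}$ contains $\theta_0$ in its interior, and every $\theta\in\Theta$ satisfies
$$\mathbb E\log\max\big\{\beta,\ \tfrac12(\gamma X_0+\delta|X_0|)e^{-\mu/2}-\beta\big\}<0.$$

This is the invertibility condition of Wintenberger and Cai (2011). We start (2) from a continuous function $\hat g_1(\theta)\ge\mu$.

We use the following consequence of (CI); see Theorem 2 of Wintenberger (2013) and its proof. The SRE (2) has a unique stationary solution $g_t\geq\mu$. This solution is ergodic, $\mathcal F_{t-1}$-measurable and continuous on $\Theta$, and $\sup_\Theta|\hat g_t-g_t|\to0$ exponentially fast a.s. The only moment needed is $\mathbb E\log^+|X_0|<\infty$, which holds since $\nu>1$. If $S_n$ denotes (3) computed with $g_t$, it follows that
$$\sup_n\sup_\Theta\, n|\hat S_n-S_n|<\infty\quad\text{a.s.}\tag{5}$$

Put $h_t=\log\sigma_t^2-\mu_0=\sum_{j\ge1}\beta_0^{j-1}W_{t-j}\geq0$. Both $W_t$ and $h_t$ have all moments of order less than $\nu$. Write $m=\mu-\mu_0$ and $v=\eta-\eta_0=(b,v_+,v_-)$. Let $v_{[t]}$ be $v_+$ or $v_-$ according to the sign of $Z_t$. The error $D_t=g_t(\theta)-\log\sigma_t^2-m$ depends only on $v$, and
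$$D_{t+1}=(\beta_0+b)D_t+bh_t+W_t\big(e^{(v_{[t]}-D_t)/2}-1\big).\tag{6}$$

Fix $\epsilon_*\in(0,1)$ so small that all $|v|\le\epsilon_*$ occur in $\Theta$ and $\bar\beta=\beta_0+\epsilon_*<1$. Let $\psi(x)=1-e^{-x^+/2}$. For $|v|\le\epsilon\le\epsilon_*$, (6) gives
$$D_{t+1}^-\le\max\{\bar\beta D_t^-,\,W_t\psi(D_t)\}+\epsilon(h_t+W_t),\tag{7}$$
$$D_{t+1}^+\le\bar\beta D_t^++\epsilon h_t+W_t\big(e^{(\epsilon+D_t^-)/2}-1\big).\tag{8}$$
Below, $c$ and $C$ denote positive constants that depend on neither $n$ nor $\epsilon$.

### 2.2. The limiting criterion

**Proposition 1.** *If $v\ne0$, then $\mathbb P(D_0(v)>\min(v_+,v_-))>0$. Consequently, for $\nu>2$, the criterion $S(\theta)=\frac12\mathbb E[g_0(\theta)+X_0^2e^{-g_0(\theta)}]$ is finite if and only if $\eta=\eta_0$.*

*Proof.* Suppose that $D_0\le\min(v_+,v_-)$ a.s. Then $D_1$ is also bounded above. Since $Z_0$ is unbounded in both directions and independent of $(D_0,h_0)$, (6) forces $D_0=v_+=v_-$ a.s. Hence $(1-\beta)v_+=bh_0$. As $h_0$ is not constant, $v=0$.

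If, say, $D_0>v_+$, then $-D_1$ grows linearly as $Z_0\to+\infty$. Thus $\mathbb Ee^{-D_1}=\infty$ for $v\ne0$, and $S(\theta)=\infty$. For $v=0$ we have $2S(\theta)=\mathbb E\log\sigma_0^2+m+e^{-m}$. ∎

### 2.3. The linearized SRE

At $\theta_0$, (CI) states that $\Lambda_t=\max\{\beta_0,W_te^{h_t/2}/2-\beta_0\}$ satisfies $\mathbb E\log\Lambda_0<0$. Since $|V_t|\le\Lambda_t$, we get $\mathbb E\log|V_0|<0$. The strictly convex function $s\mapsto\mathbb E|V_0|^s$ is finite on $[0,\nu)$ and tends to infinity at $\nu$. So (4) has a unique solution $\kappa\in(0,\nu)$, and $\mathbb E|V_0|^s<1$ for $0<s<\kappa$.

The linear part of $D_t(v)$ is $\langle v,G_t\rangle$, where
$$G_{t+1}=V_tG_t+U_t,\qquad U_t=\big(h_t,\ \tfrac12W_t1_{Z_t>0},\ \tfrac12W_t1_{Z_t<0}\big).\tag{9}$$
With $\Pi_k=V_{-1}\cdots V_{-k}$, the stationary solution is $G_0=\sum_{j\ge1}\Pi_{j-1}U_{-j}$. It has all moments of order less than $\kappa$.

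Let $G_t^*$ be computed in the same way after setting $W_j=0$ for $j<t-l$. Then
$$|G_0-G_0^*|\le|\Pi_lG_{-l}|+h_{-l}\sum_{j=1}^l|\Pi_{j-1}|\beta_0^{l-j}.$$
A small moment of the right side decays exponentially in $l$. Taking $l=\lceil C\log n\rceil$ with $C$ large, we obtain an $l$-dependent sequence with
$$\mathbb P(|G_t-G_t^*|>1)\le n^{-3}.\tag{10}$$

**Lemma 1.** *As $x\to\infty$, the measures $x^\kappa\,\mathbb P(G_0/x\in\cdot)$ converge weakly, outside every ball centred at $0$, to a measure $\lambda$ on $\mathbb R^3\setminus\{0\}$. This measure is homogeneous of degree $-\kappa$, and $\lambda\{\xi:\langle u,\xi\rangle>1\}>0$ for every $u\ne0$.*

At $v=0$, the recursion (6) iterates the iid maps $f_t(x)=\beta_0x+W_t(e^{-x/2}-1)$. They fix $0$ and have slope $V_t$ there. Write $f^{(k)}=f_{-1}\circ\cdots\circ f_{-k}$. Let $\tilde{\mathbb P}$ be the law under which the $Z_t$ are iid with their distribution reweighted by $|V_t|^\kappa$.

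**Lemma 2.** *$\tilde{\mathbb P}$-a.s., the functions $\Phi_k(x)=f^{(k)}(x/\Pi_k)$ converge locally uniformly to a continuous function $\Phi$ with $\Phi(0)=0$.*

The function $\Phi$ is a random version of the Poincaré function of a repelling fixed point.

### 2.4. The probability of a burst

For $\epsilon\le\epsilon_*$ put
$$\bar D_t=\sup_{|v|\le\epsilon}|D_t(v)|,\qquad \bar R_t=\sup_{|v|\le\epsilon}|D_t(v)-\langle v,G_t\rangle|,$$
$$d_t=\bar D_t\wedge1,\qquad r_t=\bar R_t\wedge1,\qquad \pi_t=d_t+\epsilon(1+|G_t|).$$
These variables are independent of $Z_t$, and
$$r_{t+1}\le|V_t|r_t+C(1+W_t)(\pi_t\wedge1)^2.$$
This is trivial if $\pi_t\ge1$. Otherwise $\bar D_t,\bar R_t<1$, and it is Taylor's formula in (6). Stationarity and Minkowski's inequality (subadditivity if $s<1$) then give
$$\mathbb Er_0^s\le C\,\mathbb E(\pi_0\wedge1)^{2s},\qquad 0<s<\kappa.\tag{11}$$
We write $\omega$ for any function that tends to $0$ at infinity and does not depend on $\epsilon$.

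**Lemma 3.** *Let $\kappa/2<s<\kappa<p<\nu$. Then*
$$\mathbb Ed_0^p+\mathbb Er_0^s\le C\epsilon^\kappa,\qquad \mathbb P(\bar D_0\vee\bar R_0>K)\le\omega(K)\epsilon^\kappa,\qquad \mathbb E\pi_0^s\le C\epsilon^s.$$

*Proof.* Decreasing $p$, we may assume that $p\le2s$. Put $q=\epsilon^\kappa+\mathbb Ed_0^p$. Lemma 1 gives $\mathbb E(\epsilon|G_0|\wedge1)^p\le C\epsilon^\kappa$, so $\mathbb Er_0^s\le Cq$ by (11). We first bound everything in terms of $q$, and then show that $q\le C\epsilon^\kappa$.

*Step 1: large errors.* Let $N_t=\sup_{|v|\le\epsilon}D_t^-$ and $\max(1,p)<p'<\nu$. Iterating (7), with $\psi(D_t)\le d_t$, gives $\mathbb EN_0^{p'}\le Cq$. Iterating (8) gives
$$\sup_{|v|\le\epsilon}D_0^+\le\sum_{j\ge0}\bar\beta^jY_{-j-1},\qquad Y_t=\epsilon h_t+W_t\big(e^{(\epsilon+N_t)/2}-1\big).$$
On $\{N_0\le\log x\}$ we have $Y_0\le\epsilon h_0+C\sqrt x\,W_0(\epsilon+N_0)$. Markov's inequality therefore yields $\mathbb P(Y_0>x)\le Cq(\log x)^{-p'}$ for $x\ge2$. Summing over $x=cK\bar\beta^{-j/2}$ gives $\mathbb P(\bar D_0>K)\le Cq(\log K)^{1-p'}$ for large $K$. Since $\bar R_0\le\bar D_0+\epsilon|G_0|$,
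$$\mathbb P(\bar D_0\vee\bar R_0>K)\le\omega(K)q.\tag{12}$$

*Step 2: removing the perturbation for $k$ steps.* Put
$$e_k=1\wedge\sup_{|v|\le\epsilon}|D_0(v)-f^{(k)}(D_{-k}(v))|.$$
If $\bar D_t\le K$, then (6) gives, for every real $x$,
$$1\wedge|D_{t+1}-f_t(x)|\le C_K(1+W_t)(1\wedge|D_t-x|)+C_K\epsilon(1+h_t+W_t).$$
Hence $\mathbb Ee_k^p\le C_{K,k}\epsilon^p+k\omega(K)q$ for every $K$. For fixed $k$ it follows that
$$\mathbb Ee_k^p=o(q)\qquad(\epsilon\to0).\tag{13}$$

*Step 3: contraction of the unperturbed maps.* Put $\Gamma_k(a)=1\wedge\sup_{|x|\le a}|f^{(k)}(x)|$. Then $\Gamma_k(a)\le a\,\Xi_k$, where $\Xi_k=\prod_{j=1}^k(1+W_{-j})$. We claim that, for every $K$,
$$\sup_{0<a\le K}a^{-s}\,\mathbb E\Gamma_k(a)^p\to0\qquad(k\to\infty).\tag{14}$$

Choose $s'\in(s,\kappa)$ and $a_0\in(0,1)$ with $\mathbb E(|V_0|+a_0W_0)^{s'}\le1$. For $|x|\le a_0$ we have $|f_t(x)|\le(|V_t|+a_0W_t)|x|$. The maximal inequality for positive supermartingales gives $\mathbb P(\Gamma_k(a)>x)\le(a/x)^{s'}$ for $x\le a_0$. Thus $\mathbb E\Gamma_k(a)^p\le Ca^{s'}$ uniformly in $k$, which settles small $a$.

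It remains to show that $\Gamma_k(K)\to0$ in probability. The map $f_t$ sends $[-h_t,\infty)$ into $[-h_{t+1},\infty)$ and is $\Lambda_t$-Lipschitz there. So $f_{k-1}\circ\cdots\circ f_0\to0$ uniformly on $[-K,K]$, a.s. on $\{h_0\ge K\}$. This event has positive probability and is independent of $(f_t)_{t\ge0}$. The convergence therefore holds a.s., which proves (14).

*Step 4: conclusion.* Since $\bar D_{-k}\le\epsilon|G_{-k}|+\bar R_{-k}$,
$$d_0\le e_k+\Gamma_k(2\epsilon|G_{-k}|)+\Gamma_k(2\bar R_{-k}).\tag{15}$$
The function $\Gamma_k$ is independent of $(G_{-k},\bar R_{-k})$. The middle term has $p$-th moment at most $C_k\epsilon^\kappa$. For the last term, split according to whether $\bar R_{-k}>K$. Then (12), (14) and $\mathbb Er_0^s\le Cq$ give
$$\mathbb E\Gamma_k(2\bar R_{-k})^p\le\omega(k)q.\tag{16}$$
Thus $q\le C_k\epsilon^\kappa+C(\omega(k)+o(1))q$. Taking $k$ large and then $\epsilon$ small gives $q\le C\epsilon^\kappa$. For $\epsilon$ bounded away from zero this bound is trivial.

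The first two assertions follow. The third follows from $d_0\le r_0+\epsilon|G_0|$. ∎

From now on, $p$ denotes a fixed number in $(\kappa,\nu)$.

### 2.5. The form of a burst

Let $Q$ be the image of $\lambda\otimes\tilde{\mathbb P}$ under the map sending $(\xi,\Phi)$ to the function $u\mapsto\Phi(\langle u,\xi\rangle)$. Fix a closed ball centred at $0$ in $\mathbb R^3$. We view $F_t(u)=D_t(\epsilon_nu)$ as a continuous function on this ball, with the uniform norm.

**Lemma 4.** *Let $\varphi\ge0$ be a bounded Lipschitz functional with $\varphi(F)\le C\|F\|^\nu$. Then $Q(\varphi)<\infty$, and*
$$\frac1{\log^\nu n}\sum_{t=1}^n\varphi(F_t)\to Q(\varphi)\quad\text{in }L^1.$$

*Proof.* By homogeneity of $\lambda$, we may work on the unit ball with $F_t(u)=D_t(\epsilon u)$, where $\epsilon$ is a fixed multiple of $\epsilon_n$, and normalize by $n\epsilon^\kappa$. Let $\chi(x)=(x-1)^+\wedge1$. Multiplying $\varphi$ by $\chi(\|F\|/x)$ changes the normalized sum by $O(x^{\nu-p})$ in $L^1$, by Lemma 3. So we may assume that $\varphi(F)=0$ when $\|F\|\le x$, for some $x\in(0,1)$.

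Put $\xi_k=\epsilon\Pi_kG_{-k}$. Condition on $Z_{-1},\dots,Z_{-k}$ and apply Lemma 1. For any event $A$ determined by these innovations,
$$\mathbb P(|\xi_k|>a,\ A)\le C(\epsilon/a)^\kappa\,\tilde{\mathbb P}(A),\tag{17}$$
with $C$ independent of $k$ and $a$. By the same conditioning and dominated convergence, the variable $Y_0=\varphi(\Phi_k(\langle\cdot,\xi_k\rangle))\,\chi(|\xi_k|/a)$ satisfies
$$\epsilon^{-\kappa}\mathbb EY_0\to\int\tilde{\mathbb E}\,\varphi(\Phi_k(\langle\cdot,\xi\rangle))\,\chi(|\xi|/a)\,\lambda(d\xi).\tag{18}$$
The right side tends to $Q(\varphi)$ as $k\to\infty$ and then $a\to0$. We claim that
$$\lim_{a\to0}\limsup_{k\to\infty}\limsup_{\epsilon\to0}\ \epsilon^{-\kappa}\,\mathbb E|\varphi(F_0)-Y_0|=0.\tag{19}$$

First we bound $\mathbb P(d_0>x,\ |\xi_k|\le2a)$. For fixed $j$ and $k$, the variable $(\xi_k-\xi_j)/\epsilon$ is in $L^p$, so $\mathbb P(|\xi_k-\xi_j|>a)=o(\epsilon^\kappa)$. Apply (13), (15) and (16) with $j$ steps. Outside an event of probability $(C_x\omega(j)+o(1))\epsilon^\kappa$, our event implies that $\epsilon|G_{-j}|\Xi_j>x/6$ and $|\xi_j|\le3a$. This has probability at most
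$$C_x\epsilon^\kappa\,\mathbb E\big[\Xi_j^\kappa;\ |\Pi_j|\le18a\,\Xi_j/x\big].$$
The expectation tends to $0$ with $a$. As $j$ is arbitrary, this part is negligible in (19).

Next we work on $\{|\xi_k|>a\}$, which has probability $O(\epsilon^\kappa)$. By (13), we may replace $F_0(u)$ by $f^{(k)}(D_{-k}(\epsilon u))$. This is $\Phi_k$ evaluated at a point within $|\Pi_k|\bar R_{-k}$ of $\langle u,\xi_k\rangle$. For all $\tau,K>0$, Lemma 3 gives
$$\mathbb P(|\Pi_k|\bar R_{-k}>\tau)\le\big(\omega(K)+C_{K,\tau}(\mathbb E|V_0|^s)^k\big)\epsilon^\kappa .$$
By (17), we may discard large values of $|\xi_k|$, as well as events of small $\tilde{\mathbb P}$-probability. The $\Phi_k$ are $\tilde{\mathbb P}$-a.s. equicontinuous on compact sets, by Lemma 2. This proves (19), and also that $Q(\varphi)<\infty$.

Finally, fix $a$ and $k$, and replace $G_{-k}$ by $G^*_{-k}$ in $Y_0$. By (10) and the dominated convergence used for (18), this changes $Y_0$ by $o(\epsilon^\kappa)$ in $L^1$. The shifts of the new variable are bounded and $O(\log n)$-dependent, with mean $O(\epsilon^\kappa)$. Their normalized sum has variance $O(\log n/(n\epsilon^\kappa))=O(\log^{1-\nu}n)$, which tends to $0$. ∎

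### 2.6. The largest underestimation of the volatility

Define
$$M_n(u)=\frac{\max_{1\le t\le n}D_t^-(\epsilon_nu)}{\log n},\qquad M(u)=\sup_i\,w_i\,\psi\big(\Phi^{(i)}(\langle u,\xi^{(i)}\rangle)\big).$$
Here $(w_i,\xi^{(i)},\Phi^{(i)})$ is a Poisson process with intensity
$$c_W\nu w^{-\nu-1}1_{w>0}\,dw\otimes\lambda\otimes\tilde{\mathbb P}(\Phi\in\cdot),\qquad c_W=\lim_{x\to\infty}x^\nu\,\mathbb P(W_0>x).$$
This is a max-stable field in the form of de Haan (1984). By Lemma 4, only finitely many terms exceed a given positive level on a given ball. So $M$ is continuous, and $M(0)=0$. Homogeneity of $\lambda$ gives, for $c>0$,
$$(M(cu))_u\overset d=(c^{\kappa/\nu}M(u))_u.\tag{20}$$

When $2<\nu<4$ and $\kappa>\nu/2$, let $(\zeta_0,\zeta)\in\mathbb R\times\mathbb R^3$ be a $(\nu/2)$-stable vector, **independent of $M$**, with
$$\mathbb Ee^{i(y_0\zeta_0+\langle y,\zeta\rangle)}=\exp\mathbb E\,\Psi\big(y_0+\langle y,G_0-\mathbb EG_0\rangle\big),$$
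$$\Psi(y)=\frac\nu2(c_++c_-)\int_0^\infty\frac{e^{iyx}-1-iyx}{x^{1+\nu/2}}\,dx.$$
By Lemma 1, $\langle y,G_0\rangle$ is not constant for $y\ne0$. Hence this characteristic function is integrable, and $\zeta$ has a density.

**Theorem 1.** *The fields $M_n$ converge in law to $M$, uniformly on compact sets. If $2<\nu<4$ and $\kappa>\nu/2$, this holds jointly with*
$$n^{-2/\nu}\sum_{t=1}^n(Z_t^2-1)\,(1,\ G_t-\mathbb EG_0)\overset d\to(\zeta_0,\zeta).$$

*Proof.* Work on $|u|\le K$, with $\epsilon=K\epsilon_n$. Put $M_n'(u)=\max_{1\le t<n}W_t\psi(F_t(u))/\log n$.

Since $n\epsilon^p\to0$, we have $\max_{t\le n}\epsilon(h_t+W_t)=o_{\mathbb P}(1)$. Thus (7) gives $M_n\le M_n'+o_{\mathbb P}(1)$ uniformly. Conversely, if $0<D_t\le K'$, then (6) gives
$$-D_{t+1}\ge W_t\psi(D_t)-K'-\epsilon(h_t+W_t).$$
For each $x>0$, the probability that $\bar D_t>K'$ and $W_t>x\log n$ for some $t\le n$ is at most $C_x\omega(K')$. Hence $\|M_n-M_n'\|\to0$ in probability, and it suffices to treat $M_n'$.

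*Tightness.* Let $\varphi_\tau(F)=\sup_{|u-u'|\le\tau}|\psi(F(u))-\psi(F(u'))|^\nu$. By a union bound, the modulus of continuity of $M_n'$ at scale $\tau$ exceeds $x$ with probability at most $Cn(x\log n)^{-\nu}\mathbb E\varphi_\tau(F_0)$. By Lemma 4 this tends to $Cx^{-\nu}Q(\varphi_\tau)$, which vanishes as $\tau\to0$.

*Finite-dimensional laws.* Fix finitely many points $u_j$ and levels $x_j>0$. Put
$$\varphi(F)=\max_j\psi(F(u_j))/x_j,\qquad E_t=\{W_t\varphi(F_t)>\log n\}.$$
Then $M_n'(u_j)\le x_j$ for all $j$ exactly when no $E_t$ with $t<n$ occurs. The probabilities $\mathbb P(E_t\mid\mathcal F_{t-1})$ are uniformly $O(\log^{-\nu}n)$. By Lemma 4, their sum tends to $c_WQ(\varphi^\nu)$ in $L^1$.

We use the principle of conditioning (Jakubowski, 1986): for an adapted array $(Y_{n,t})$, if $\prod_t\mathbb E[e^{iY_{n,t}}\mid\mathcal F_{t-1}]$ tends in probability to a nonzero constant, then $\mathbb Ee^{i\sum_tY_{n,t}}$ tends to that constant. It shows that $\sum_t1_{E_t}$ is asymptotically Poisson with mean $c_WQ(\varphi^\nu)$. This identifies the limit $M$.

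*Joint convergence.* Put $Y_t=n^{-2/\nu}(Z_t^2-1)(y_0+\langle y,G_t-\mathbb EG_0\rangle)$. For real $z$,
$$e^{i(Y_t+z1_{E_t})}-1=(e^{iY_t}-1)+(e^{iz}-1)1_{E_t}+(e^{iz}-1)(e^{iY_t}-1)1_{E_t}.$$
By (PT), $n(\mathbb E\exp\{in^{-2/\nu}x(Z_0^2-1)\}-1)$ tends to $\Psi(x)$ locally uniformly and is bounded by $C|x|^{\nu/2}$. Since $\mathbb E|G_0|^{\nu/2}<\infty$, the ergodic theorem shows that the conditional means of the first terms sum to $\mathbb E\Psi(y_0+\langle y,G_0-\mathbb EG_0\rangle)+o_{\mathbb P}(1)$. They are uniformly small, and the sum of their moduli is $O_{\mathbb P}(1)$.

By the same principle, it remains to show that $n\,\mathbb E[|e^{iY_0}-1|;E_0]\to0$. Take $0<3\tau<2/\nu-1/\kappa$. Lemmas 3 and 1 give
$$n\mathbb P(E_0,\ W_0>n^\tau)\le Cn\,\mathbb Ed_0^p\;\mathbb E[W_0^p;W_0>n^\tau]\to0,\qquad n\mathbb P(|G_0|>n^{1/\kappa+\tau})\to0.$$
On the rest of $E_0$ we have $|Y_0|\le Cn^{3\tau+1/\kappa-2/\nu}\to0$, and $n\mathbb P(E_0)$ is bounded. ∎

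## 3. Statistical inference with an infinite limiting criterion

Write $(\hat\mu_n,\hat\eta_n)$ for the scale and shape of $\hat\theta_n$, and put $(\hat m_n,\hat v_n)=(\hat\mu_n-\mu_0,\hat\eta_n-\eta_0)$.

### 3.1. Strong consistency and rate of the shape estimator

**Theorem 2.** *For every $\nu>1$,*
$$\hat\eta_n\to\eta_0\ \text{ a.s.}\qquad\text{and}\qquad\hat\eta_n-\eta_0=O_{\mathbb P}(\epsilon_n).$$
*Moreover, $M(u)\to\infty$ a.s. as $|u|\to\infty$.*

*Proof.* Fix $A\ge3$. Call $v$ *excluded* if $D_t(v)<-A\log n$ and $|Z_t|>1$ for some $t\le n$. In that case $nS_n(\theta)\ge cn^3-Cn$, whatever the scale. On the other hand $nS_n(\theta_0)=O(n^2)$ a.s., because $\mathbb E|Z_0|<\infty$. By (5), a.s. $\hat v_n$ is not excluded for large $n$.

We use the following bound twice. Let $I_t\in\mathcal F_{t-1}$, and let $J_t=\{Z_t>x,\ |Z_{t+1}|>1\}$ with $x\ge1$. Then, for times $1\le t<n$,
$$\mathbb P\big(\text{at least }N\text{ of the }I_t\text{ occur, but no }I_t\cap J_t\big)\le\exp(-cNx^{-\nu}).\tag{21}$$
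Indeed, along successive occurrences of $I_t$ taken at least two apart, the pairs $(Z_t,Z_{t+1})$ are iid. The same holds with $-Z_t$ in place of $Z_t$.

*Shapes at a fixed distance.* Let $v\ne0$. By Proposition 1 we may suppose that $\mathbb P(D_0(v)>v_+)>0$, the other sign being symmetric. By continuity, there is a neighbourhood $\mathcal N$ of $v$ such that
$$I_t=\{h_t<C\ \text{ and }\ v_+'+c<D_t(v')<C\ \text{ for all }v'\in\mathcal N\}$$
has positive probability. By the ergodic theorem, these events occur with positive frequency. On $I_t\cap J_t$, (6) gives $D_{t+1}\le C-cx$ throughout $\mathcal N$.

Take $x=C_A\log n$ and $N=cn$ in (21), and apply the Borel–Cantelli lemma. All of $\mathcal N$ is a.s. eventually excluded. By compactness, so is $\{|v|\ge\bar\epsilon\}$ for any $\bar\epsilon>0$. This proves strong consistency.

*Nearby shapes.* By Lemma 1 and homogeneity, we can cover $\{1/2\le|u|\le1\}$ by finitely many sets $\mathcal U_i$, and choose open sets $O_i$ with $\lambda(O_i)>0$, so that
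$$3<\langle u,\xi\rangle<4\qquad(u\in\mathcal U_i,\ \xi\in O_i).$$
Fix $s\in(\kappa/2,\kappa)$, a small $\bar\epsilon$ and a large $K$. For each $\epsilon=2^{-j}\bar\epsilon\ge K\epsilon_n$ with $j\ge0$, put
$$a=\max\{\epsilon^{1/2},(\epsilon_n/\epsilon)^{\kappa/(2\nu)}\},\qquad N=n(\epsilon/a)^\kappa,$$
$$I_t=\{\epsilon G_t\in aO_i,\ \ \bar R_t\le a,\ \ \epsilon h_t\le1\}.$$
On $I_t$ we have $2a<D_t<5a$ throughout $\epsilon\,\mathcal U_i$, and hence $D_{t+1}\le6-ca|Z_t|$ there. With $x=C_Aa^{-1}\log n$, one occurrence of $I_t\cap J_t$ therefore excludes all of $\epsilon\,\mathcal U_i$.

By Lemma 1, $\mathbb P(\epsilon G_t\in aO_i)\ge c(\epsilon/a)^\kappa$. Replace $G_t$ by $G_t^*$, shrink $O_i$ slightly, and apply Chebyshev's inequality. This shows that $\epsilon G_t\in aO_i$ at least $2cN$ times, except with probability $C\log n/N+n^{-2}$.

By Lemma 3, the mean number of times with $\bar R_t>a$ or $\epsilon h_t>1$ is at most $Cn\epsilon^\kappa a^{-s}=CNa^{\kappa-s}$. So there are at most $cN$ such times, except with probability $Ca^{\kappa-s}$. Also $Nx^{-\nu}\ge c(\epsilon/\epsilon_n)^{\kappa/2}$. By (21), the shell $\epsilon/2\le|v|\le\epsilon$ is entirely excluded, except with probability at most
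$$C\Big((\epsilon_n/\epsilon)^\kappa\log^{1-\nu}n+n^{-2}+a^{\kappa-s}+e^{-c(\epsilon/\epsilon_n)^{\kappa/2}}\Big).$$
The sum over the dyadic values of $\epsilon$ is arbitrarily small when $\bar\epsilon$ is small and $K,n$ are large. Together with the first part, this gives
$$\lim_{K\to\infty}\liminf_{n\to\infty}\mathbb P\big(\text{every }|v|\ge K\epsilon_n\text{ is excluded}\big)=1,$$
and the rate follows.

Finally, $M_n(u)>A$ whenever $\epsilon_nu$ is excluded. Applying Theorem 1 on increasing annuli gives $\mathbb P(\inf_{|u|\ge K}M(u)<A)\to0$ as $K\to\infty$. As $A$ is arbitrary, the last assertion follows. ∎

### 3.2. The profiled criterion

In the rest of this section, $2<\nu<4$ and $\kappa>\nu/2$. Put $T_n(v)=\sum_{t\le n}Z_t^2e^{-D_t(v)}$ and $T_n=T_n(0)$. Up to a term free of $\theta$,
$$2nS_n(\theta)=nm+\sum_{t\le n}D_t(v)+e^{-m}T_n(v).$$
This is minimal at $m_n(v)=\log(T_n(v)/n)$. The minimum, less its value at $v=0$, is
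$$\ell_n(v)=n\log\frac{T_n(v)}{T_n}+\sum_{t\le n}D_t(v).$$
By (5), uniformly over the $v$ for which $(m_n(v),v)$ corresponds to a point of $\Theta$,
$$\ell_n(\hat v_n)\le\ell_n(v)+O_{\mathbb P}(1).\tag{22}$$
Moving $m$ from $m_n(v)$ to $m_n(v)+x$ costs $n(x+e^{-x}-1)$. Hence, if $m_n(\hat v_n)\to0$ in probability, then
$$\hat m_n=m_n(\hat v_n)+O_{\mathbb P}(n^{-1/2}).\tag{23}$$

The linear part of $\ell_n(v)$ is $-n^{2/\nu}\langle v,\zeta^n\rangle$, where
$$\zeta^n=n^{-2/\nu}\frac n{T_n}\sum_{t\le n}(Z_t^2-1)\Big(G_t-\frac1n\sum_{j\le n}G_j\Big).$$
By Theorem 1, $(n^{-2/\nu}(T_n-n),\zeta^n,M_n)$ converges in law to $(\zeta_0,\zeta,M)$.

The terms that cannot be expanded are, at $v=\epsilon_nu$,
$$A_n(u)=\sum_{t\le n}Z_t^2e^{-D_t}1_{|D_t|>1},\qquad B_n(u)=\sum_{t\le n}D_t1_{|D_t|>1}.$$

**Lemma 5.** *Uniformly on $|u|\le K$,*
$$1+A_n(u)=n^{M_n(u)+o_{\mathbb P}(1)},\qquad -n^{o_{\mathbb P}(1)}\le B_n(u)\le n^{M_n(u)/2+o_{\mathbb P}(1)}.$$

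*Proof.* Let $\epsilon=K\epsilon_n$. By Lemma 3 and the boundedness of the density,
$$\mathbb E\sum_{t\le n}\Big((1+Z_t^2+|Z_t|^{-1/2})1_{\bar D_t>1}+W_t^p(\epsilon+d_t)^p\Big)=O(\log^\nu n).$$
So the number of times with $\bar D_t>1$ is at most $n^{o_{\mathbb P}(1)}$, and the same bound holds for $Z_t^2$ and $Z_t^{-2}$ at those times. This proves the first assertion. Since $\|M_n\|$ is tight, it also proves the lower bound on $B_n$.

For the upper bound, the last term of (8) is at most $CW_t(\epsilon+d_t)e^{D_t^-/2}\le n^{M_n(u)/2+o_{\mathbb P}(1)}$. Iterating (8) gives the same bound for $\max_{t\le n}D_t^+$. ∎

### 3.3. The limit law beyond the threshold

**Theorem 3.** *Assume that $2<\nu<4$, $\kappa>\nu/2$ and $1/\kappa+2/\nu>1$. Put $\rho=2/\nu-1/\kappa$. Then*
$$u^*=\operatorname{argmax}\{\langle u,\zeta\rangle:\ M(u)\le\rho\}$$
*is a.s. unique and nonzero, and*
$$\big(n^{1-2/\nu}(\hat\mu_n-\mu_0),\ \epsilon_n^{-1}(\hat\eta_n-\eta_0)\big)\overset d\to(\zeta_0,u^*).$$
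*In particular, the limit at the usual rate is carried by a line:*
$$n^{1-2/\nu}(\hat\theta_n-\theta_0)\overset d\to\zeta_0\,(1-\beta_0,\ 0,\ \gamma_0/2,\ \delta_0/2).$$

*Proof. The limit problem.* For $x>0$, the set $\{M\le x\}$ is a compact neighbourhood of $0$, by Theorem 2 and continuity. The support function of a compact set is differentiable Lebesgue-a.e., and the maximizer is unique at points of differentiability. Since $\zeta$ has a density and is independent of $M$, the point $u^*$ is a.s. unique and nonzero.

The value $\Upsilon(x)=\max\{\langle u,\zeta\rangle:M(u)\le x\}$ is nondecreasing in $x$. By (20), it has the law of $x^{\nu/\kappa}\Upsilon(1)$. So the variables $\Upsilon(\rho-)\le\Upsilon(\rho)$ have the same law, and they are a.s. equal.

*Expansion of the criterion.* Put $\Delta_n=n^{2/\nu}\epsilon_n=n^{\rho+o(1)}$. Our assumptions give $1-\min(2,\kappa)/\kappa<\rho$. We can therefore choose $s\in(1,\min(2,\kappa))$ with $n\epsilon_n^s=o(\Delta_n)$. For $|v|\le\epsilon=K\epsilon_n$,
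$$\big|D_t1_{|D_t|\le1}-\langle v,G_t\rangle\big|+\big|e^{-D_t}1_{|D_t|\le1}-1+\langle v,G_t\rangle\big|\le C(r_t+\pi_t^s).$$
This is Taylor's formula if $\pi_t<1$. Otherwise every term is $O(\pi_t)$. The bound is independent of $Z_t$, and its mean is $O(\epsilon^s)$ by (11) and Lemma 3. Hence, uniformly in $v=\epsilon_nu$ with $|u|\le K$,
$$T_n(v)=T_n-\Big\langle v,\sum_tZ_t^2G_t\Big\rangle+A_n(u)+o_{\mathbb P}(\Delta_n),\tag{24}$$
$$\sum_tD_t(v)=\Big\langle v,\sum_tG_t\Big\rangle+B_n(u)+o_{\mathbb P}(\Delta_n).$$
Replace $A_n$ by the smaller quantity $A_n\wedge L\Delta_n$ and expand the logarithm, using $n\epsilon_n^2=o(\Delta_n)$. With Lemma 5 we obtain, for every constant $L>0$,
$$\Delta_n^{-1}\ell_n(\epsilon_nu)\ge-\langle u,\zeta^n\rangle+\min\{A_n(u)/\Delta_n,\,L\}-o_{\mathbb P}(1).\tag{25}$$

Fix $\tau\in(0,\rho)$. Lemma 5 has two consequences, both uniform on $|u|\le K$.

- Where $M_n(u)\ge\rho+\tau$, (25) gives $\ell_n(\epsilon_nu)/\Delta_n\to\infty$ in probability.
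- Where $M_n(u)\le\rho-\tau$, both $A_n$ and $B_n$ are $o_{\mathbb P}(\Delta_n)$. There $\ell_n(\epsilon_nu)/\Delta_n=-\langle u,\zeta^n\rangle+o_{\mathbb P}(1)$ and $m_n(\epsilon_nu)=o_{\mathbb P}(1)$, so these points may be used in (22).

*Identification of the limit.* By Theorem 2, $\hat u_n=\hat v_n/\epsilon_n$ is tight. By (22), (25) and the two statements above, with probability tending to one,
$$M_n(\hat u_n)\le\rho+\tau,\qquad \langle\hat u_n,\zeta^n\rangle\ge\max\{\langle u,\zeta^n\rangle:|u|\le K,\ M_n(u)\le\rho-\tau\}-\tau.$$
Take any joint subsequential limit $(\hat u,\zeta_0,\zeta,M)$. Since $K$ and $\tau$ are arbitrary, $M(\hat u)\le\rho$ and $\langle\hat u,\zeta\rangle\ge\Upsilon(\rho-)=\Upsilon(\rho)$. Thus $\hat u=u^*$.

Finally, $n\epsilon_n=o(n^{2/\nu})$ and $A_n(\hat u_n)\le n^{\rho+o_{\mathbb P}(1)}$. So (24) gives $T_n(\hat v_n)=T_n+o_{\mathbb P}(n^{2/\nu})$, and the limit of the scale follows from (23). The last assertion follows by the delta method. ∎

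### 3.4. Sharpness of the threshold

**Theorem 4.** *Assume that $2<\nu<4$ and $1/\kappa+2/\nu\le1$. Then $\kappa>2$, the covariance matrix $\mathbf B$ of $G_0$ is invertible, and*
$$n^{1-2/\nu}(\hat\mu_n-\mu_0,\ \hat\eta_n-\eta_0)\overset d\to\big(\zeta_0-\langle\mathbb EG_0,\mathbf B^{-1}\zeta\rangle,\ \mathbf B^{-1}\zeta\big).$$

*Proof.* We have $1/\kappa\le1-2/\nu<1/2$, and $\mathbf B$ is invertible by Lemma 1. Fix $s\in(2,\min(3,\kappa))$. Define stationary quadratic forms in $v$ by
$$H_{t+1}(v)=V_tH_t(v)+b\langle v,G_t\rangle+\tfrac18W_t\big(v_{[t]}-\langle v,G_t\rangle\big)^2.$$
Then $\mathbb E\|H_0\|^{s/2}<\infty$. By (11) and Lemma 3, the variable $\tilde\pi_t=\pi_t^2+r_t+\epsilon^2\|H_t\|$ satisfies $\mathbb E\tilde\pi_0^{s/2}\le C\epsilon^s$.

Put $\tilde r_t=1\wedge\sup_{|v|\le\epsilon}|D_t-\langle v,G_t\rangle-H_t(v)|$. Then
$$\tilde r_{t+1}\le|V_t|\tilde r_t+C(1+W_t)\tilde\pi_t^{s/2}.$$
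This is trivial if $\tilde\pi_t\ge1$. Otherwise it follows from the second-order expansion of (6), whose remainder is at most $C(1+W_t)\tilde\pi_t^{3/2}$. Hence $\mathbb E\tilde r_0\le C\epsilon^s$. The same two cases give
$$D_t1_{|D_t|\le1}=\langle v,G_t\rangle+H_t(v)+O(\tilde r_t+\tilde\pi_t^{s/2}),$$
$$e^{-D_t}1_{|D_t|\le1}=1-\langle v,G_t\rangle-H_t(v)+\tfrac12\langle v,G_t\rangle^2+O(\tilde r_t+\tilde\pi_t^{s/2}).$$

Weight these errors by $1+Z_t^2$, sum over $t\le n$ and divide by $n\epsilon^2$. The result has mean $O(\epsilon^{s-2})$, and the sum of these means over the dyadic $\epsilon\le K\epsilon_n$ tends to $0$. So the total error is $o_{\mathbb P}(1)\,n|v|^2$, uniformly on $|v|\le K\epsilon_n$.

Apply the ergodic theorem to the quadratic terms and expand the logarithm. The terms in $\mathbb EH_0(v)$ cancel. Since $A_n\ge0$ and $B_n\ge-n^{o_{\mathbb P}(1)}$,
$$\ell_n(v)\ge-n^{2/\nu}\langle v,\zeta^n\rangle+\tfrac n2\langle v,\mathbf Bv\rangle-o_{\mathbb P}(1)\,n|v|^2-n^{o_{\mathbb P}(1)}.$$
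Put $a_n=n^{2/\nu-1}$, so that $na_n^2$ is a positive power of $n$. Theorem 2 and (22) with $v=0$ now give $\hat v_n=O_{\mathbb P}(a_n)$.

Our assumption implies that $a_n/\epsilon_n\to0$. By Theorem 1, Lemma 5 and $M(0)=0$, both $A_n$ and $|B_n|$ are at most $n^{o_{\mathbb P}(1)}$ on $|v|\le Ka_n$. Therefore, uniformly on $|u|\le K$,
$$(na_n^2)^{-1}\ell_n(a_nu)=-\langle u,\zeta^n\rangle+\tfrac12\langle u,\mathbf Bu\rangle+o_{\mathbb P}(1),$$
$$T_n(a_nu)=T_n-n^{2/\nu}\langle u,\mathbb EG_0\rangle+o_{\mathbb P}(n^{2/\nu}).$$
The result follows from (22) and (23). ∎

## 4. Application to Student innovations

Let $Z_0$ have a standardized Student law with $\nu\in(2,4)$ degrees of freedom, so that (PT) holds.

**Corollary.** *Under (CI), the sequence $n^{1-2/\nu}(\hat\beta_n-\beta_0)$ has a nondegenerate limit law if and only if $1/\kappa+2/\nu\le1$. Otherwise it tends to $0$ in probability, and this is the case for every admissible $\theta_0$ when $\nu\le3$. If $\mathbb EV_0^2<1$, the limit law of the estimator is given by Theorem 3 or Theorem 4.*

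*Proof.* The dichotomy follows from Theorems 2 and 4. Since $\kappa<\nu$, we have $1/\kappa+2/\nu>3/\nu$, which is at least $1$ for $\nu\le3$. If $\mathbb EV_0^2<1$, then $\kappa>2>\nu/2$. ∎

Both limit theorems have nonempty scope. For fixed $\beta_0\in(0,1)$ and $(\gamma_0,\delta_0)\to0$, dominated convergence shows that (CI) holds on a neighbourhood of $\theta_0$ and that $\kappa\to\nu$. Such parameters fall under Theorem 3 when $2<\nu\le3$, and under Theorem 4 when $3<\nu<4$. In every case the exponent $\max(1/\kappa,1-2/\nu)$ exceeds $1/3$.

For $1<\nu\le2$ the innovations have infinite variance, yet Theorem 2 shows that the Gaussian criterion estimates $\beta_0$ faster than $\sqrt n$. In that range, and when $\kappa\le\nu/2$, we have proved only the upper bound $O_{\mathbb P}(\epsilon_n)$. We do not determine the exact rate or the limit law there.

## Appendix: proofs of Lemmas 1 and 2

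*Proof of Lemma 1.* We use the implicit renewal theorem of Goldie (1991, Theorem 2.3 and Lemma 9.4) in the following form. Suppose that $\mathbb E|V|^\kappa=1$, that $\mathbb E|V|^\kappa\log^+|V|<\infty$, that $\mathbb P(V<0)>0$, and that $\log|V|$ is nonarithmetic. Let $R$ be independent of $V$. Suppose that some $R'$ with the law of $R$ satisfies $\mathbb E|(R'^\pm)^\kappa-((VR)^\pm)^\kappa|<\infty$ for both signs. Then
$$x^\kappa\,\mathbb P(R>x)\to\frac{\mathbb E\big[|R'|^\kappa-|VR|^\kappa\big]}{2\kappa\,\mathbb E\big[|V|^\kappa\log|V|\big]}.\tag{26}$$
The variable $V_0$ satisfies these assumptions.

*Convergence.* Let $\chi:\mathbb R^3\to\mathbb R$ be Lipschitz, with $\chi(x\xi)=x\chi(\xi)$ for all real $x$. Put $R=\chi(G_0)$ and $R'=\chi(G_1)$. By (9), $|R'-V_0R|\le C|U_0|$. Hence
$$\big|(R'^\pm)^s-((V_0R)^\pm)^s\big|\le C\big(|U_0|^s+1_{s>1}|U_0|\,|V_0R|^{s-1}\big).\tag{27}$$
Suppose that $R$ has all moments of order less than some $\bar s<\nu$. Integrate out $Z_0$ and apply Hölder's inequality to $h_0|R|^{s-1}$. This shows that (27) is integrable for $s<1+\bar s-\bar s/\nu$, a range that extends beyond $\bar s$. Taking $\bar s=\kappa$, we see that (26) applies.

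Taking the coordinates for $\chi$ gives $\mathbb P(|G_0|>x)=O(x^{-\kappa})$, so the measures in the lemma are relatively compact. By (26), all their limit points agree on the sets $\{\chi>x\}$ with $x>0$. On the unit sphere, $\chi^+$ can be any nonnegative Lipschitz function supported in an open hemisphere. By monotone approximation, the limit points agree on the sets $\{|\xi|>x,\ \xi/|\xi|\in O\}$, for every open subset $O$ of a hemisphere. These sets determine the measure. This proves convergence and homogeneity.

*Positivity.* We adapt the analytic continuation argument of Buraczewski et al. (2009). Let $R=\langle v,G_0\rangle$ with $v\ne0$, so that
$$R'=\beta_0R+bh_0+\tfrac12W_0(v_{[0]}-R).$$
We first note that $\mathbb E|R|^\nu=\infty$. Otherwise (PT) forces $R=v_+=v_-$ a.s., and then $v=0$ as in Proposition 1. So $\bar s=\sup\{s:\mathbb E|R|^s<\infty\}$ lies in $[\kappa,\nu]$. For $0<\operatorname{Re}z<\bar s$,
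$$(1-\mathbb E|V_0|^z)\,\mathbb E|R|^z=J(z),\qquad J(z)=\mathbb E\big[|R'|^z-|V_0R|^z\big].$$

Suppose that the limit in (26) is zero, that is, $J(\kappa)=0$. If $\bar s<\nu$, then (27) shows that $J$ is holomorphic on a strip extending beyond $\bar s$. The only zero of $1-\mathbb E|V_0|^z$ in $(0,\nu)$ is the simple zero $\kappa$. So $\mathbb E|R|^z$ extends holomorphically to a neighbourhood of $\bar s$. This contradicts Landau's theorem, by which the Mellin transform of a positive measure is singular at its abscissa of convergence. Hence $\bar s=\nu$.

For $1\le s<\nu$ we then have
$$(\|V_0\|_s-1)\|R\|_s\le|v|\,\|U_0\|_s\le C(1+\|V_0\|_s),$$
with $C$ independent of $s$. Since $\|V_0\|_s\to\infty$ as $s\uparrow\nu$, the norms $\|R\|_s$ stay bounded. Thus $\mathbb E|R|^\nu<\infty$, a contradiction. ∎

*Proof of Lemma 2.* Write $\Phi_k=\tau_1\circ\cdots\circ\tau_k$, where
$$\tau_j(x)=\Pi_{j-1}f_{-j}(x/\Pi_j)=x+\Pi_{j-1}W_{-j}\Big(e^{-x/(2\Pi_j)}-1+\frac x{2\Pi_j}\Big).$$
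Under $\tilde{\mathbb P}$ we have a.s. $j^{-1}\log|\Pi_j|\to\mathbb E[|V_0|^\kappa\log|V_0|]>0$ and $\log^+W_{-j}=o(j)$. For every $K$, the numbers
$$\delta_j=\sup_{|x|\le K+1}\big(|\tau_j(x)-x|+|\tau_j'(x)-1|\big)=O\big(W_{-j}|\Pi_{j-1}|\,\Pi_j^{-2}\big)$$
are therefore summable. Choose $j_0$ with $\sum_{j\ge j_0}\delta_j\le1$. For $k\ge j\ge j_0$, the map $\tau_j\circ\cdots\circ\tau_k$ sends $[-K,K]$ into $[-K-1,K+1]$. On $[-K,K]$, the maps $\tau_{j_0}\circ\cdots\circ\tau_k$ and $\tau_{j_0}\circ\cdots\circ\tau_{k+1}$ differ by at most $e\,\delta_{k+1}$, so they converge uniformly. Composing with $\tau_1\circ\cdots\circ\tau_{j_0-1}$ completes the proof. ∎
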